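# A Counterexample and Sharp Subdivision Bounds for the Muu–Quy Method in Convex Quadratic Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muu and Quy solve bilevel programs with a strictly convex quadratic follower by combining saddle-function bounds with an adaptive simplicial subdivision and a bisection at every $N$th iteration. We show that their convergence theorem fails for every $N\ge2$ and every number $m\ge2$ of leader variables. Bisecting in every $N$th generation restores convergence, but on a fixed planar instance the exponent of $1/\epsilon$ in the iteration count then grows without bound in $N$. We also determine what any subdivision can achieve with their bound. Certifying accuracy $\epsilon$ can require $\Omega(\epsilon^{-(m+1)})$ cells, and $O(\epsilon^{-(m+1)})$ simplices suffice for each fixed instance whose follower is feasible on the starting simplex.

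**Mathematics subject classification:** 90C26, 90C57

**Key words:** Convex quadratic bilevel programming, Merit function, Simplicial subdivision, Counterexample, Worst-case complexity

## 1. Introduction

In a bilevel program a leader chooses $t\in\mathbb R^m$, and a follower answers with an optimal solution $x\in\mathbb R^n$ of a problem depending on $t$. The convex quadratic case, called Problem (P) below, is

$$\min\{f_1(t,x): t\in T\} \tag{1.1}$$

where $x$ solves

$$\min\{f_2(t,x):=\tfrac12x^TQx+x^T(Pt+q):\ x\in X,\ At+Bx+b\le0\}. \tag{1.2}$$

Here $T$ and $X$ are polytopes, $f_1$ is a convex quadratic function, and $Q$ is symmetric positive definite.

Having few leader variables does not make bilevel programming easy, since the linear problem is NP-hard already for $m=1$ [13]. It does make branching in the $t$-space attractive. Building on methods for convex–concave constraints [5,10], Muu and Quy [11] proposed such an algorithm for (P). It mostly subdivides at a point suggested by the relaxation, and it bisects a longest edge at every $N$th iteration as a safeguard.

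The convergence of adaptive subdivisions is known to be delicate. Zwart [15] gave an early counterexample in concave minimization, and Dickinson [2] showed that natural simplicial partitions need not be exhaustive. The classical remedy inserts bisections along every branch of the tree [6,14], although $\omega$-subdivision for concave minimization converges without them [9]. The cost of branch-and-bound is usually studied through the order of the bound in the diameter of a cell [3,7], which does not account for thin cells. We know of no earlier worst-case analysis of the method of [11].

In this paper we obtain three results about that method.

1. The published algorithm converges on all instances if and only if $m=1$ or $N=1$. In all other cases we construct an instance on which it runs forever and both bounds stay away from the optimal value, however ties are broken.
2. The classical remedy gives a number of iterations polynomial in $1/\epsilon$. On one instance with $m=2$, however, the exponent is at least $\log_6(N/2)$, while pure bisection needs $O(\epsilon^{-2})$ iterations.
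3. Over all subdivisions, the best worst-case exponent for the bound of [11] is exactly $m+1$. No other minorant of the merit function lowers it. The matching upper bound is an existence result with instance-dependent constants.

## 2. Merit Function Formulation

Let $S_0\supseteq T$ be the starting $m$-simplex. We assume throughout that

$$C(t):=\{x\in X: At+Bx+b\le0\}$$

is nonempty for all $t\in S_0$. Then (1.2) has a unique solution $y(t)$. The map $y$ is continuous, and it is affine on each of finitely many polytopes covering $S_0$ (see, e.g., [1]). Hence $y$ and the value function $\varphi(t):=f_2(t,y(t))$ are Lipschitz, and $\varphi$ is piecewise quadratic.

We write $F(t):=f_1(t,y(t))$ and $f^*:=\min_TF$. The Euclidean norm is denoted by $|\cdot|$. The letters $c$ and $K$ denote positive constants that may depend on the instance but not on $\epsilon$.

The merit function of [11] and its approximation at a point $u$ are

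$$g(t,x):=f_2(t,x)-\varphi(t),\qquad g_u(t,x):=g(t,x)-\theta(t-u), \tag{2.1}$$

where $\theta(t):=\frac12t^TP^TQ^{-1}Pt$. This is formula (3.2) of [11], with the inequalities defining $X$ counted among the dualized constraints, as in the examples there. The function $g_u$ is convex in $x$ and concave in $t$.

Let $S\subseteq S_0$ be a polytope with an approximation point $u=u^S\in S$. For each vertex $v$ of $S$ put

$$\beta(v):=\min\{f_1(t,x): t\in S\cap T,\ x\in C(t),\ g_u(v,x)\le0\}, \tag{2.2}$$

with $\min\emptyset=+\infty$. The smallest of these values, $\beta(S)$, is a lower bound for $F$ on $S\cap T$ [11, Lemma 3.1]. If it is finite, let $v^S$ be a minimizing vertex and $(t^S,x^S)$ a corresponding solution of (2.2). Set

$$\Delta(S):=F(t^S)-\beta(S),\qquad \delta(S):=\operatorname{diam}\{t^S,u^S,v^S\}.$$

LEMMA 2.1. *Let $\beta(S)$ be finite, write $t,x,u,v$ for $t^S,x^S,u^S,v^S$, and let $\mu$ be the least eigenvalue of $Q$. Then*

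$$\tfrac\mu2|x-y(t)|^2\le\theta(v-u)+x^TP(t-v)+\varphi(v)-\varphi(t). \tag{2.3}$$

*Moreover, $\Delta(S)\le K|x-y(t)|$ and $\Delta(S)\le K\sqrt{\delta(S)}$.*

*Proof.* Since $x\in C(t)$, strong convexity gives $\frac\mu2|x-y(t)|^2\le g(t,x)$. We also have

$$g(t,x)=g(v,x)+x^TP(t-v)+\varphi(v)-\varphi(t)$$

and $g(v,x)\le\theta(v-u)$. This proves (2.3), whose right side is at most $K\delta(S)$. The remaining claims follow because $f_1$ is Lipschitz on $S_0\times X$. □

## 3. Solution Method and Its Cost

### 3.1. BRANCHING AND CONVERGENCE

The *radial subdivision* of a simplex $S$ at a point $\omega$ has one child for each vertex at which $\omega$ has a positive barycentric coordinate. The child is obtained by replacing that vertex with $\omega$, and its approximation point is $\omega$.

In a *bisection*, $\omega$ is the midpoint of a longest edge of $S$. In an *adaptive step*, it is the midpoint of a longest segment joining two of the points $t^S,u^S,v^S$. Fix an integer $N\ge1$.

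SUBDIVISION RULE 1 [11]. At iteration $k=0,1,\dots$, bisect if $N$ divides $k$. Otherwise take an adaptive step.

SUBDIVISION RULE 2 (after [6,14]). Bisect if $N$ divides the generation of the simplex, that is, its depth below $S_0$. Otherwise take an adaptive step.

ALGORITHM [11]. Start with $S_0$ and a point $u^{S_0}\in S_0$. At iteration $k$, let $\alpha_k$ be the least value $F(t^S)$ found so far. Discard each undivided simplex with

$$\alpha_k-\beta(S)\le\epsilon(|\alpha_k|+1).$$

Stop if none remains. Otherwise subdivide a remaining simplex $S_k$ with the least bound $\beta_k:=\beta(S_k)$.

We call the algorithm *convergent* if $\alpha_k-\beta_k\to0$ in every infinite run. This implies termination when $\epsilon>0$. The Convergence Theorem of [11] asserts that Rule 1 is always convergent. By Lemma 2.1,

$$\epsilon<\alpha_k-\beta_k\le\Delta(S_k)\le K\sqrt{\delta(S_k)}. \tag{3.1}$$

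LEMMA 3.1. *Under Rule 2, let the generation of $S$ be divisible by $N$, and let $S'$ be a descendant $mN$ generations later. Then $\operatorname{diam}S'\le(1-\kappa)\operatorname{diam}S$, where $\kappa:=32^{1-2^N}$.*

*Proof.* Scale so that $\operatorname{diam}S=1$, and suppose that $\operatorname{diam}S'>1-\kappa$. The function

$$d(p):=1-\max_{z\in S}|p-z|$$

is 1-Lipschitz. If $\omega$ is the midpoint of a segment of length $\delta$ in $S$, the parallelogram law gives $|\omega-z|^2\le1-\delta^2/4$ for all $z\in S$. Hence $d(\omega)\ge\delta^2/8$.

Consider the subdivisions leading from $S$ to $S'$. A bisected edge is longer than $1/2$, so its midpoint has $d(\omega)\ge1/32$. In an adaptive step we have $|\omega-u|\le\delta$, where $u$ is the preceding subdivision point. Distinguishing whether $\delta\ge d(u)/2$, we obtain

$$d(\omega)\ge\max\{\delta^2/8,\ d(u)-\delta\}\ge d(u)^2/32.$$

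At most $N-1$ adaptive steps follow a bisection, so every new vertex has $d\ge\kappa$.

An edge longer than $1-\kappa$ must therefore join two vertices of $S$. Each of the $m$ bisections thus removes a vertex of $S$. Then $S'$ has at most one such vertex and no edge longer than $1-\kappa$, a contradiction. □

CONVERGENCE THEOREM. *(i) With Rule 2 the algorithm is convergent. For $0<\epsilon<1$ it stops after $O(\epsilon^{-p})$ iterations, where $p$ depends only on $m$ and $N$.*

*(ii) With Rule 1 the algorithm is convergent for all instances with $m$ leader variables and all starting data if and only if $m=1$ or $N=1$.*

*Proof.* (i) Each generation is finite. In an infinite run Lemma 3.1 therefore gives $\operatorname{diam}S_k\to0$, and (3.1) gives convergence. If $\epsilon>0$, then (3.1) shows that every subdivided simplex has diameter at least $c\epsilon^2$. Its generation is at most $(2mN/\kappa)\log(1/\epsilon)+O(1)$. The iteration bound follows because a simplex has at most $m+1$ children.

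(ii) For $N=1$ the two rules coincide. For $m=1$, the $k$th subdivision point is at distance at least $\delta(S_k)/2$ from the ends of $S_k$, and hence from all earlier subdivision points. Since $S_0$ is bounded, $\delta(S_k)\to0$, and (3.1) applies. For $m,N\ge2$, Example 1 in Section 4 gives a run that does not converge. □

### 3.2. THE BEST POSSIBLE SUBDIVISION

We now keep the bound (2.2) and allow any subdivision. An *edge split* is a radial subdivision at a relative interior point of an edge. The next lemma shows that edge splits can produce thin simplices at almost linear cost.

LEMMA 3.2. *Let $\gamma>1$, and let an affine function $a$ vary by at most $\Lambda\ge1$ on an $m$-simplex. Then successive edge splits divide the simplex into $O(\Lambda^\gamma)$ simplices on each of which $a$ varies by at most 1. The constant depends only on $m$ and $\gamma$.*

*Proof.* To *cut* a simplex along a hyperplane, repeatedly split, at the crossing point, an edge whose ends lie strictly on opposite sides. Each child has one fewer vertex off the hyperplane. This gives at most $J:=2^m$ simplices, each lying on one side.

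We may assume that $a$ is not constant. First cut along the level sets of $a$ through the vertices. This leaves at most $J^m$ simplices, each having its vertices on just two levels. The *height* $w$ of such a simplex is the difference of the two levels. Its *rank* $r$ is the number of vertices on the less populated level, so $1\le r\le\bar r:=\lfloor(m+1)/2\rfloor$.

Put $\lambda_{\bar r}:=1$. For $r=\bar r,\dots,1$ in turn, choose $s_r\in(0,\frac12]$ and $\lambda_{r-1}$ so that

$$Js_r^{\gamma-1}\le\lambda_r/2,\qquad \lambda_{r-1}=\lambda_rs_r/(2J).$$

Give a simplex of rank $r$ and height $w$ the weight $\lambda_rw^\gamma$.

If $w>1$, call a level with $r$ vertices the far level, and cut at height $s_rw$ from the other level. Every piece again has two levels. The thin pieces have height $s_rw$ and the thick pieces have height $(1-s_r)w$.

In each split only one child keeps the far end of the edge. Hence at most one thick piece contains all $r$ far vertices. This piece has rank at most $r$, and the other thick pieces have rank at most $r-1$. The total weight of the pieces is therefore at most

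$$\bigl(\lambda_r(1-s_r)+J\lambda_{r-1}+Js_r^\gamma\bigr)w^\gamma\le\lambda_rw^\gamma.$$

Repeat until all heights are at most 1. The total weight stays at most $J^m\Lambda^\gamma$, and each piece created in this phase has weight at least $\lambda_1(\min_rs_r)^\gamma$. This bounds the number of pieces. □

COMPLEXITY THEOREM. *Let $m\ge1$ and $0<\epsilon<1$.*

*(i) There is an instance with $n=m+1$ and $T=S_0$, independent of $\epsilon$, for which every cover of $T$ by polytopes $S\subseteq S_0$ with $\beta(S)\ge f^*-\epsilon$ has at least $c\epsilon^{-(m+1)}$ members. This remains true if, for each $S$, the function $g_u$ in (2.2) is replaced by any minorant of $g$ on $S\times X$.*

*(ii) For each instance, $S_0$ has a partition into $O(\epsilon^{-(m+1)})$ simplices, each satisfying $\beta(S)=+\infty$ or $\Delta(S)\le\epsilon$ for every choice of $u^S\in S$. For each $\eta>0$, such a partition with $O(\epsilon^{-(m+1+\eta)})$ members can be obtained by successive edge splits.*

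*Proof.* (i) Let $T=S_0$ be an $m$-simplex in $[1,2]^m$. Write $x=(\xi,z)\in X:=[0,3]^m\times[-1,1]$, and take

$$f_1=z,\qquad f_2=\tfrac12(|\xi|^2+z^2),\qquad C(t)=\{x\in X:\xi\ge t\}.$$

Then $y(t)=(t,0)$, $F\equiv0$ and $g(t,x)=\frac12(|\xi|^2+z^2-|t|^2)$.

Suppose that $\beta(S)\ge-\epsilon$, and let $v$ be a vertex of $S$ of largest norm. For $t\in S$ the point

$$x=\Bigl(t,\,-\min\bigl\{1,\sqrt{|v|^2-|t|^2}\bigr\}\Bigr)$$

lies in $C(t)$ and satisfies $g(v,x)\le0$. Thus $(t,x)$ is feasible in (2.2) for every minorant of $g$. It follows that $|v|^2-|t|^2\le\epsilon^2$ on $S$.

Let $p$ be the point of $S$ nearest to the origin. For all $t\in S$,

$$p^T(t-p)\ge0,\qquad 2p^T(t-p)+|t-p|^2=|t|^2-|p|^2\le\epsilon^2.$$

Since $|p|\ge1$, the set $S$ lies in a slab of width $\epsilon^2/2$ and in a ball of radius $\epsilon$. Its volume is at most $2^{m-2}\epsilon^{m+1}$, which proves (i).

(ii) Let $0<h<1$. Partition $S_0$ into cells of diameter at most $h$. Then cut along the finitely many hyperplanes bounding the quadratic pieces of $\varphi$.

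In each resulting cell $Z$ fix a point $p$. The function $\psi(t):=\varphi(t)-y(p)^TPt$ agrees on $Z$ with a quadratic. Let $a$ be the linearization of this quadratic at $p$. Uniformly over the cells, $|\psi-a|\le Kh^2$ on $Z$, and $a$ varies by at most $Kh$ on $Z$. Divide $Z$ into simplices on which $a$ varies by at most $h^2$.

Let $S$ be one of these simplices, with $\beta(S)$ finite. The right side of (2.3) equals

$$\theta(v-u)+(x-y(p))^TP(t-v)+\psi(v)-\psi(t).$$

With $e:=|x-y(t)|$, the Lipschitz continuity of $y$ now gives $e^2\le K(h^2+he)$. Hence $e=O(h)$, and $\Delta(S)=O(h)$ by Lemma 2.1. Taking $h=c\epsilon$ with $c$ small gives $\Delta(S)\le\epsilon$.

It remains to count the simplices. A cubical grid yields $O(h^{-m})$ cells $Z$. Level sets of $a$ cut each cell into $O(1/h)$ polytopes. These have a bounded number of facets, so each can be triangulated with $O(1)$ simplices. The total is $O(h^{-(m+1)})$.

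To use only edge splits, first apply Lemma 3.2 to the $m$ scaled coordinate functions in turn, each time with $\Lambda=O(1/h)$. Make the hyperplane cuts as in the proof of that lemma, at the cost of a constant factor. Finally apply the lemma to $a/h^2$. This gives $O(h^{-\gamma(m+1)})$ simplices, and $\gamma>1$ is arbitrary. □

REMARK 3.1. The cells in (i) have width at most $\epsilon^2/2$. If each contains a ball of radius proportional to its diameter, then $\Omega(\epsilon^{-2m})$ cells are needed. Longest-edge bisection has this property for $m\le2$, because in the plane its angles are at least half the smallest initial angle [12]. Together with (3.1), this shows that the worst-case iteration count for $N=1$ and $m\le2$ is $\Theta(\epsilon^{-2m})$. For $m=2$, a better subdivision can thus lower the exponent from 4 to 3, and no further. The argument does not extend to $m\ge3$, where bisection can degenerate [8].

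REMARK 3.2. The volume estimate in (i) is the usual one for caps of a ball (compare [4]). It does not need a constant $F$. Add $|t-t^\circ|^2$ to $f_1$, with $t^\circ$ interior to $T$, so that the solution is unique. The same argument applies to the intersections of the cells with the ball of radius $\sqrt\epsilon$ about $t^\circ$. It shows that $\Omega(\epsilon^{-(m/2+1)})$ cells are still needed.

## 4. Examples

EXAMPLE 1 (divergence under Rule 1). Let $N\ge2$. Put $\sigma=-1$ if $N=2$ and $\sigma=1$ otherwise. We first take $m=n=2$ and

$$S_0=\operatorname{conv}\{(-81,1),(-41,0),(79,0)\},\qquad u^{S_0}=(-81,1),$$

$$T=\{t\in S_0:20\le t_1\le37\}.$$

The problem is

$$\min\Bigl\{x_1^2+(x_2+t_2-18)^2-2t_1+\frac\sigma4t_2:\ t\in T\Bigr\}$$

where $x$ solves

$$\min\{\tfrac12|x|^2-t_1x_1:\ x\in[-300,300]^2\}.$$

PROPOSITION 4.1. *For every $\epsilon\in[0,1]$ and every way of breaking ties, the algorithm with Rule 1 runs forever on this instance, and*

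$$\beta_k<-72,\qquad 0<f^*\le684,\qquad\alpha_k>1583\qquad\text{for all }k.$$

*The instance extends to every $m\ge2$ with the same conclusions.*

One branch of the tree keeps the edge from $(-41,0)$ to $(79,0)$ forever. It repeatedly sheds a triangle whose descendants have smaller bounds and occupy the algorithm until a bisection has been spent on them.

*Proof.* We have $y(t)=(t_1,0)$, so

$$F(t)=t_1^2-2t_1+(t_2-18)^2+\sigma t_2/4.$$

Thus $F>0$ on $T$, $F(20,0)=684$, and $F>1583$ on $T\cap\{t_1=37\}$.

*The bounds.* The constraint $g_u(v,x)\le0$ describes the disk with centre $(v_1,0)$ and radius $|u_1-v_1|$, which lies in $X$. Minimizing over $x$ reduces (2.2) to minimizing $\chi(t_2)-2t_1$ over $S\cap T$, where

$$\chi(t_2)=\rho(t_2)^2+\frac\sigma4t_2,\qquad \rho(t_2)=\max\Bigl\{0,\sqrt{v_1^2+(18-t_2)^2}-|u_1-v_1|\Bigr\}.$$

On $[0,1]$ we have $|\chi'|<37$.

Table 1 below shows inductively that all vertices have integer abscissas, none strictly between 19 and 39. A triangle meeting $T$ therefore crosses the whole strip $20\le t_1\le37$, between two edges with slopes of absolute value at most $1/20$. Since $37/20<2$, moving to the right between these edges lowers the objective. Hence $t_1^S=37$ always, which gives $\alpha_k>1583$.

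The pairs $(u_1,v_1)$ that occur in triangles meeting $T$, other than $S_0$, fall into three classes.

- The *strong* pairs are $(39,-41)$, $(39,-1)$, $(19,-41)$, $(19,-1)$ and $(18,-1)$. For these, $\rho\equiv0$ and $\chi=\sigma t_2/4\le1/4$.
- The *weak* pair is $(-1,79)$. Here $0.8<\rho<1.03$, so $0.39<\chi<1.32$. Also $\chi'\le-2(0.8)(17/82)+1/4<0$.
- All other pairs are *idle*. They are $(-1,v_1)$ with $v_1\in\{-41,-1,19,39\}$, $(-2,v_1)$ with $v_1\in\{-2,19,39\}$, $(39,79)$, and pairs with both entries in $\{18,19,39\}$. For all of them $\rho\ge\sqrt{1810}-41>1.5$, so $\chi>2$.

Give a triangle the class of its minimizing pair. Strong triangles are selected before weak ones, and weak ones before idle ones. Strong and weak triangles have $\beta(S)<-72$, so they are never discarded.

*The subdivisions.* We describe a triangle by the abscissas of its vertices, with that of $u^S$ in bold. Iteration 0 bisects $S_0$ at $(-1,\frac12)$. One child misses $T$, and the other has type $W$ in Table 1.

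*Table 1.* Children that miss $T$ are omitted, and unnamed children are idle. Here $p\in\{18,19\}$. In $H^-$ the middle vertex lies below the longest edge, and in $H^+$ above it. Starred rows are needed only for $\sigma=1$.

| Type | Class | Step | $\omega_1$ | Children |
|---|---|---|---|---|
| $W=(-41,\mathbf{-1},79)$ | weak | adaptive | $39$ | $M$, $L$ |
| $M=(-41,\mathbf{39},79)$ | strong | adaptive | $-1$ | $W$, $R$ |
| $L=(-41,-1,\mathbf{39})$ | strong | bisection, or adaptive with $v_1=-41$ | $-1$ | $(-1,\mathbf{-1},39)$ |
| $L$ | strong | adaptive with $v_1=-1$ | $19$ | $E$ |
| $E=(-41,\mathbf{19},39)$ | strong | bisection | $-1$ | $(\mathbf{-1},19,39)$ |
| $E$ | strong | adaptive* | $-2$ | $(\mathbf{-2},19,39)$ |
| $R=(\mathbf{-1},39,79)$ | weak | either | $39$ | $G$ |
| $G=(-1,39,\mathbf{39})$ | strong | adaptive | $19$ | $H^-$, $(\mathbf{19},39,39)$ |
| $G$ | strong | bisection | $19$ | one of $H^\pm$, $(\mathbf{19},39,39)$ |
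| $H^\pm=(-1,\boldsymbol p,39)$ | strong | bisection | $19$ | $(p,\mathbf{19},39)$ |
| $H^+$ | strong | adaptive* | $18$ | $(\mathbf{18},p,39)$ |
| $H^-$ | strong | adaptive* | $18$ | $H^-$, $(\mathbf{18},p,39)$ |

To verify the table, note that all ordinates lie in $[0,1]$. Among the segments being compared, one with strictly largest horizontal extent is therefore the longest. In the unstarred adaptive rows this segment is the edge $[u^S,v^S]$. In the starred rows it is $[v^S,t^S]$, where $t^S$ is the lowest point of $S$ on the line $t_1=37$.

In $W$, $M$, $L$, $R$ and $E$ the middle vertex lies above the longest edge. It follows that $u^S$ is the lower of the two right-hand vertices of $G$, so an adaptive step on $G$ produces $H^-$. In $E$ and $H^+$ the point $t^S$ lies on the longest edge, which is therefore split. In $H^-$ it lies inside the edge opposite $v^S$. Then $\omega$ is interior to the triangle, and the child that keeps the longest edge is again of type $H^-$.

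*The order of selection.* On the line $t_1=37$, the triangle $L$ lies above its sibling $M$, and $R$ lies above its sibling $W$. By the monotonicity of $\chi$, the triangle $M$ precedes $L$ if $\sigma=1$, while $L$ precedes $M$ if $\sigma=-1$. In both cases $R$ precedes $W$.

At iteration 1 the only strong or weak triangle has type $W$. We show that this state recurs forever.

For $N=2$, iterations 1 to 6 select $W,L,M,R,G,H^-$. For $N=3$ they select $W,M,L,R,G,H^-$. In both cases $L$ and $H^-$ are bisected, while $W$, $M$ and $G$ receive adaptive steps. The pattern repeats with period 6.

For $N\ge4$, suppose that the state occurs one or two iterations after a bisection, as it does at iteration 1. Then $W$ and its child $M$ both receive adaptive steps. Next come $L$, possibly $E$, then $R$ and $G$, and then triangles of type $H^\pm$.

A triangle $H^-$ reproduces itself until it is bisected. A triangle $H^+$ arises only from a bisection and leaves no strong or weak child. In either case the waiting $W$ again becomes the only strong or weak triangle, one or two iterations after a bisection. The run is therefore infinite, and $\beta_k<-72$ throughout.

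*Higher dimensions.* For $m>2$, keep $T$ in the $(t_1,t_2)$-plane and keep $f_1$ and $f_2$ unchanged. Add to $S_0$ the vertices $19e_1+e_i$ for $3\le i\le m$, where $e_i$ is the $i$th unit vector. After iteration 0 these contribute only idle pairs $(u_1,19)$. Every selected triangle reaches both abscissas $-1$ and $39$, so no added edge is a longest one. The run in the plane is unchanged. □

REMARK 4.1. The proof in [11] uses an infinite nested sequence along which $\delta(S)\to0$. Here the only infinite nested sequence is $S_0,W,M,W,M,\dots$, and $\delta(S)\ge80$ along it. The argument for $N\ge4$ does not use periodicity. It applies to any schedule of bisections that starts at iteration 0 and has gaps of at least four, even one chosen during the run.

EXAMPLE 2 (the cost of adaptive steps under Rule 2). Let $T=S_0\subset[0,1]^2$ be a triangle, and write $x=(\xi,z)\in X:=[-3,3]^3$. The problem is

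$$\min\{|t-\xi|^2+z:\ t\in T\}$$

where $x$ solves

$$\min\{\tfrac12|x|^2-t^T\xi:\ x\in X\}.$$

PROPOSITION 4.2. *Fix $N$ and let $\epsilon\to0$. On this instance the algorithm with Rule 2 takes $\Omega(\epsilon^{-\log_6\lceil N/2\rceil})$ iterations, however ties are broken. For $N=1$ it takes $O(\epsilon^{-2})$ iterations.*

*Proof.* Here $y(t)=(t,0)$ and $F\equiv0$. The constraint $g_u(v,x)\le0$ reads $|\xi-v|^2+z^2\le|u-v|^2$. Thus $\beta(v)=-|u-v|$, attained only with $t=\xi=v$. An adaptive step therefore halves a longest edge at $u^S$. Since $-\beta(S)\ge\frac12\operatorname{diam}S$, every triangle of diameter greater than $2\epsilon$ must be subdivided.

Call the edge opposite $u^S$ the *base* of $S$. Suppose that the base $[v,v']$ has length $\ell$, where $v=v^S$. In an adaptive step one child keeps this base, and the other gets the base $[u,v']$.

If $|u-v'|<\ell/3$, then $2\ell/3<|u-v|<4\ell/3$. The midpoint of $[u,v]$ is then farther than $\ell/3$ from both $v$ and $v'$. So along the chain of children keeping the base, at least one of any two consecutive steps sheds a child with base of length at least $\ell/3$.

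Now take a triangle of diameter $D>12\epsilon$ whose generation is divisible by $N$. Its bisection produces a child with base of length $\ell\ge D/2$. During the next $N-1$ generations, the chain keeping this base sheds at least $\lfloor(N-1)/2\rfloor$ children with bases of length at least $D/6$. Each passes its base on to a descendant in the last of these generations.

Counting the chain itself, we obtain $\lceil N/2\rceil$ descendants of diameter at least $D/6$, exactly $N$ generations later. Repeating this $\log_6(1/\epsilon)-O(1)$ times gives the lower bound.

For $N=1$, every subdivided triangle has diameter greater than $\epsilon$. By the angle bound of [12], its children have area at least $c\epsilon^2$. The final partition therefore has $O(\epsilon^{-2})$ members. □

## 5. Conclusions

The safeguard of [11] has to be applied along each branch of the tree. When it is tied to the iteration counter, the method can fail with two leader variables and an affine follower response. After the repair the method converges, but making bisections rare can make the exponent of its cost arbitrarily large. We have not determined the exact dependence of that exponent on $N$.

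The bound (2.2) has a limit of its own. Its best worst-case exponent is $m+1$, whatever cells and minorants of the merit function are used. A uniform grid needs only $O(\epsilon^{-m})$ evaluations of $F$ when a Lipschitz constant is known, so matching that order requires a different bounding problem.
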